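# A Short Proof of the Reconstruction Theorem for LSH Image Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can an average of very coarse hash tables reproduce an image in fine detail? Dikkala, Karingula, Meka, Nelson, Panigrahy and Wang answered this for polynomial and thresholded polynomial images by a Fourier analysis of locality sensitive hashing (LSH). We give an elementary proof for the same sketch. Its main step is to write down good bucket values explicitly, as Riemann sums of a mixed derivative. A counting argument then shows that training on random pixels does almost as well. The proof treats finite and infinite sketches together, needs no Lipschitz assumption, and uses a number of pixels linear in the smoothness parameter. We also deduce their theorem on robust classification of shapes.

## 1 Introduction

The LSH sketch of Dikkala et al. [7] covers an image with $m$ randomly shifted grids and stores one number in each cell, or *bucket*. A pixel is reconstructed by averaging the numbers in the $m$ buckets that contain it. These numbers are fitted to $n$ random pixels with a regularization parameter $\lambda$.

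The main theorem of [7] says that this sketch reconstructs a polynomial threshold function (PTF). It is Theorem 5.4 there, and Theorem 4.4 is its grayscale version. We prove both in the following precise form, with the definitions given in Section 2.

**Theorem 1.1** (Reconstruction). *Let $p$ be a polynomial of any degree with $\|p\|_{\rm mix}\le\gamma$, where $\gamma\ge1$, and let $0<\epsilon\le1/2$. Use grids with at most $K$ buckets each, and take*
$$\gamma^2/\epsilon^4\le m\le\infty,\qquad n\ge K\gamma/\epsilon^2,\qquad \lambda=\epsilon/(K\gamma^2).\tag{1}$$

1. ***Thresholded polynomials.*** *If the image is $\operatorname{sign}p$ and $\{|p|\le\epsilon\}$ has area $O(\epsilon)$, the expected $0/1$ reconstruction error is $\tilde O(\epsilon)$.*
2. ***Grayscale polynomials.*** *If the image is $p$, with values in $[0,1]$, then with probability at least $0.9$ the reconstruction, clipped to $[0,1]$, has mean squared error $\tilde O(\epsilon)$. For the infinite sketch with widths in $[1/4,1/2]$, clipping is unnecessary.*

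The statements in [7] also assume that $p$ is $\Lambda$-Lipschitz, and they use $\gamma\Lambda/\mathrm{poly}(\epsilon)$ pixels. Taking $K=O(1/\epsilon)$ in part 1 and $K=25$ in part 2 gives those statements with $\Lambda$ removed. Taking $K=25$ in part 1 gives the constant bucket count and the $O(1/\epsilon^2)$ pixels of their Appendix C, with error $\tilde O(\epsilon)$. The smallest $m$ in (1) gives the finite size $O(\gamma^2/\epsilon^4)$, compared with $O(\gamma^4/\epsilon^4)$ in their Claim B.15.

Their classification theorem [7, Theorem 1.2] follows.

**Theorem 1.2** (Shape concepts, see Theorem 7.2). *Well separated shapes can be classified from their sketches by PTFs of bounded degree and constant margin. The classification survives small perturbations of the sketch.*

The argument in [7] finds the spectrum of the limiting collision kernel, transfers it to the sampled pixels by a discrete Fourier transform, and applies a rank argument and Rademacher bounds. Finite sketches require a further discretization.

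We start instead from the fundamental theorem of calculus, which gives $p(x)=\int_{t\le x}g(t)\,dt$ for a mixed derivative $g$. The Riemann sum of this integral over a randomly shifted grid is unbiased. As a function of $x$, it is constant on each bucket. So it is already a sketch of $p$. This observation replaces the spectral analysis, the rank argument and the discretization.

The complete proof of part 1 consists of Lemmas 3.1 and 3.2 and the few lines of Section 5, and it quotes no outside result. The same lemmas give part 2 with clipping. Only the removal of clipping, in Appendix A, uses a general matrix concentration inequality.

The informal Proposition 1.1 of [7] lists further properties of sketches. Among them we recover linear decoding of coefficients (Remark 4.1), unions of intersections at any fixed accuracy (Section 6), and Lipschitz dependence on the image (Lemma 7.1). We do not reprove their separate claims on higher smoothness, or on recursive sketches and indexing.

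### 1.1 Related Work

Averages of shifted lookup tables go back to Albus [1]. With random shifts they are the random binning features of Rahimi and Recht [12], whose spectral approximation properties were studied by Kapralov et al. [9]. We know of no proof of the theorems above other than that of [7].

The ingredients of our proof are classical. Random shifting of a quadrature rule is due to Cranley and Patterson [6]. Writing a function as an integral of quadrant indicators underlies regression with Hardy–Krause variation [3, 8] and the highly adaptive ridge of Schuler et al. [13]. Marshall [10] uses dyadic rectangles to learn functions of mixed smoothness from random points.

The count in Lemma 3.2 is a crude finite analogue of the entropy bound of Blei, Gao and Li [4]. We obtain it from the dyadic decomposition used for range queries [5]. We combine it with double sampling [15], as in Bartlett's margin bounds [2]. Our contribution is the explicit choice of bucket values and the short analysis that results.

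## 2 Setup and Preliminaries

**Images.** An image is a measurable function $I$ on $\Omega=[0,1]^2$. Grayscale images take values in $[0,1]$. Binary images take values $\pm1$, as the hinge loss requires, and $\operatorname{sign}0=1$. Inequalities between points are coordinatewise. The notation $\tilde O$ hides powers of $\log(K\gamma/\epsilon)$.

**Definition 2.1** (Smoothness). Put
$$\|p\|_{\rm mix}^2=\int_\Omega p^2+(\partial_1p)^2+(\partial_2p)^2+(\partial_1\partial_2p)^2.$$

Assumption 4.1 of [7] bounds the Fourier coefficients of $p$ by $\sum|c_{kl}|^2(1+k^2)(1+l^2)\le\gamma^2$. By Parseval's identity it implies $\|p\|_{\rm mix}\le4\pi^2\gamma$, so up to a constant our hypothesis is the weaker one.

**Definition 2.2** (Grids). Draw widths $w_1,w_2\in(0,1]$ from a fixed distribution, possibly a point mass. Then draw $b$ uniformly from $[0,w_1)\times[0,w_2)$. The resulting grid $h$ has vertex set $\Gamma_h=b+w_1\mathbb Z\times w_2\mathbb Z$. Its buckets are the cells $[a_1,a_1+w_1)\times[a_2,a_2+w_2)$, $a\in\Gamma_h$, that meet $\Omega$. We assume there are at most $K$ of them, and we write $h(x)$ for the bucket containing $x$.

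The widths in [7, Definition 4.2] lie in $[1/4,1/2]$, so $K=25$ suffices there. The translates of a cell tile the plane, so every integrable $f$ satisfies
$$\mathbb E_h\Big[w_1w_2\sum_{t\in\Gamma_h}f(t)\Big]=\int_{\mathbb R^2}f.\tag{2}$$

**Definition 2.3** (LSH sketch). Let $\operatorname{avg}_h$ denote the average over $m$ independent grids, or the expectation over $h$ if $m=\infty$. A sketch $z$ assigns a number $z_{h,B}$ to each bucket $B$ of each grid. Its reconstruction and norm are
$$u_z(x)=\operatorname{avg}_h z_{h,h(x)},\qquad \|z\|^2=\operatorname{avg}_h\sum_B z_{h,B}^2.$$
Given independent uniform pixels $x^1,\dots,x^n$, the *trained sketch* $\hat z$ minimizes
$$\mathcal L_n(z)+\lambda\|z\|^2,\qquad\text{where}\quad \mathcal L_n(z)=\frac1n\sum_i\ell\big(u_z(x^i),I(x^i)\big).$$
For grayscale images $\ell(u,v)=(u-v)^2$. For binary images $\ell(u,v)=\max(0,1-uv/\epsilon)$, and the predicted image is $\operatorname{sign}u_{\hat z}$.

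This is the sketch of [7]. Averaging over grids in the norm, instead of summing, only rescales $\lambda$. Note that $|u_z(x)|\le\|z\|$.

## 3 Representation and Learning with LSH

We first exhibit a sketch of small norm that represents $p$.

**Lemma 3.1** (Riemann sums are sketches). *Let $p\in C^2(\Omega)$ satisfy $\|p\|_{\rm mix}\le\gamma$. There is a sketch $z^*$, depending only on $p$ and the grids, such that*
$$\mathbb E\|z^*\|^2\le144K\gamma^2,\qquad \mathbb E\big(u_{z^*}(x)-p(x)\big)^2\le144\gamma^2/m\quad\text{for all }x\in\Omega.$$
*In particular, $u_{z^*}=p$ when $m=\infty$.*

*Proof.* Extend $p$ to $[-1,1]^2$ by
$$F(t)=\min(1,1+t_1)\,\min(1,1+t_2)\,p(|t_1|,|t_2|).$$
This function is continuous, is $C^2$ on each of the four unit squares, and vanishes on the left and bottom edges. Let $g=\partial_1\partial_2F$ inside these squares and $g=0$ elsewhere. The fundamental theorem of calculus gives $p(x)=\int_{t\le x}g$ for $x\in\Omega$. By the product rule, $|g|$ is at most $|p|+|\partial_1p|+|\partial_2p|+|\partial_1\partial_2p|$ at the reflected point. Hence $\int g^2\le16\gamma^2$.

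The Riemann sum
$$S_h(x)=w_1w_2\sum_{t\in\Gamma_h,\ t\le x}g(t)$$
is constant on each bucket of $h$. Let $z^*$ store these constants, so that $u_{z^*}=\operatorname{avg}_hS_h$. By (2), $\mathbb E_hS_h(x)=p(x)$. At most $9/(w_1w_2)$ vertices lie in $[-1,1]^2$, so Cauchy–Schwarz and (2) give
$$\mathbb E_h\max_xS_h(x)^2\le9\,\mathbb E_h\Big[w_1w_2\sum_{t\in\Gamma_h}g(t)^2\Big]\le144\gamma^2.$$
Summing over the buckets proves the first bound. The second is the variance bound for an average of $m$ independent copies of $S_h(x)$. ∎

The sketch $z^*$ is independent of the training pixels, and $\hat z$ does at least as well on the training objective. Therefore, for either loss,
$$\mathbb E\mathcal L_n(\hat z)+\lambda\,\mathbb E\|\hat z\|^2\le\mathbb E\int_\Omega\ell(u_{z^*},I)+144\epsilon.\tag{3}$$

It remains to pass from the training pixels to a fresh uniform pixel $x$.

**Lemma 3.2** (Sketches of small norm generalize). *Let $r(x,v)$ be $1$-Lipschitz in $v$, and write $\hat r(x)=r(x,u_{\hat z}(x))$. Put $L=\lceil\log_2 2n\rceil+1$. For every $\tau>0$,*
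$$\Pr[\hat r(x)>3\tau]\le\frac2n\sum_i\Pr[\hat r(x^i)>\tau]+\frac{24\sqrt K L^5\,\mathbb E\|\hat z\|}{\tau n}+\frac2n.$$

*Proof.* Draw test pixels $y^1,\dots,y^n$. Condition on the grids and on the unordered pairs $\{x^i,y^i\}$. Independent fair coins then decide which member of each pair is used for training. Replace the coordinates of the $2n$ pixels by their ranks, so that the pixels lie in $[N]^2$ with $N=2^{L-1}$.

*Rounding.* The indicator of a bucket is a signed sum of four quadrant indicators $\mathbb 1\{t\le x\}$. So on the $2n$ pixels we can write
$$u_z(x)=\sum_{t\in[N]^2,\ t\le x}\mu(t),\qquad\sum_t|\mu(t)|\le4\operatorname{avg}_h\sum_B|z_{h,B}|\le4\sqrt K\|z\|.$$
There are fewer than $4^L$ dyadic rectangles in $[N]^2$, and each point lies in $L^2$ of them. The binary expansions of the coordinates of $x$ partition $\{t\le x\}$ into a family $\mathcal D(x)$ of at most $L^2$ dyadic rectangles.

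A *table* $T$ assigns an integer to each dyadic rectangle. Put
$$|T|=\sum_Q|T(Q)|,\qquad v_T(x)=\frac{\tau}{L^2}\sum_{Q\in\mathcal D(x)}T(Q).$$
At most $(2\cdot4^L)^k$ tables have $|T|=k$, since each is a sum of $k$ signed unit vectors. Define $T_z(Q)$ by rounding $(L^2/\tau)\sum_{t\in Q}\mu(t)$ toward zero. Then
$$|v_{T_z}-u_z|\le\tau\ \text{ on all }2n\text{ pixels},\qquad |T_z|\le4\sqrt KL^4\|z\|/\tau.\tag{4}$$

*Counting.* Say that $T$ *flags* a pixel $x$ if $r(x,v_T(x))>2\tau$. For a fixed $T$, this does not depend on the coins. Let $a_T$ and $b_T$ count the flagged training and test pixels, respectively.

A pair with zero, one or two flagged members contributes a factor $1$, $\frac12(\frac32+\frac49)$ or $\frac23$ to $\mathbb E(3/2)^{b_T-2a_T}$. Each factor is at most $1$. Since $(3/2)^{6L}\ge4^{L+1}$,
$$\mathbb E\sum_T(3/2)^{b_T-2a_T-6L|T|}\le\sum_{k\ge0}2^{-k}=2.$$
Keep only the term $T=T_{\hat z}$ and apply Jensen's inequality. This gives
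$$\mathbb E\big[b_T-2a_T-6L|T|\big]\le\log_{3/2}2<2.$$
By (4), every pixel with $\hat r>3\tau$ is flagged, and every flagged pixel has $\hat r>\tau$. Insert the bound on $|T_{\hat z}|$, remove the conditioning, and divide by $n$. ∎

## 4 Warm-up: Grayscale Polynomial Images

*Proof of Theorem 1.1(2), with clipping.* By Lemma 3.1, the right side of (3) is at most $144\gamma^2/m+144\epsilon=O(\epsilon)$. Hence $\mathbb E\mathcal L_n(\hat z)=O(\epsilon)$ and $\mathbb E\|\hat z\|=O(\sqrt K\gamma)$.

Apply Lemma 3.2 with $r(x,v)=|v-p(x)|$. Multiply by $18\tau$ and integrate over $0<\tau\le1/3$ to get
$$\mathbb E\min\big(1,\hat r(x)^2\big)\le18\,\mathbb E\mathcal L_n(\hat z)+O(K\gamma L^5/n)=\tilde O(\epsilon).$$
The left side bounds the expected squared error after clipping. Markov's inequality finishes the proof. ∎

*Remark 4.1* (Recovering the coefficients). Polynomials of degree at most $s$ have $D=\binom{s+2}2$ coefficients. Let $m=\infty$ and $n\ge D$. For the squared loss, $\hat z$ is linear in $p$. If $\hat z=0$, the derivative of the objective at $0$ in the direction $z^*$ vanishes, which says that $\sum_ip(x^i)^2=0$. Almost surely, only the zero polynomial vanishes at all the pixels. So $p\mapsto\hat z$ is injective, and a linear map reduces the sketch to the $D$ coefficients of $p$.

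## 5 Reconstructing Thresholded Polynomial Images

We prove a little more than Theorem 1.1(1): most pixels are reconstructed with a margin.

**Theorem 5.1.** *Let $I$ be a binary image. Suppose some $p\in C^2(\Omega)$ has $\|p\|_{\rm mix}\le\gamma$ and $\int_\Omega\ell(p,I)\le\beta\epsilon$, where $\beta\ge1$. With the parameters (1),*
$$\Pr\big[I(x)u_{\hat z}(x)<\epsilon/4\big]=\tilde O(\beta\epsilon),\qquad\mathbb E\|\hat z\|^2=O(\beta K\gamma^2).$$

*Proof.* The hinge loss is $(1/\epsilon)$-Lipschitz. By Lemma 3.1, the right side of (3) is therefore at most
$$\beta\epsilon+\frac{12\gamma}{\epsilon\sqrt m}+144\epsilon=O(\beta\epsilon).$$
This gives $\mathbb E\mathcal L_n(\hat z)=O(\beta\epsilon)$ and the bound on $\mathbb E\|\hat z\|^2$.

Apply Lemma 3.2 with $r(x,v)=\max(0,\epsilon-vI(x))$ and $\tau=\epsilon/4$. The event $\hat r>3\tau$ is exactly $Iu_{\hat z}<\epsilon/4$. A training pixel with $\hat r>\tau$ has loss above $1/4$. Thus
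$$\Pr\big[I(x)u_{\hat z}(x)<\epsilon/4\big]\le8\,\mathbb E\mathcal L_n(\hat z)+O\Big(\frac{\sqrt\beta K\gamma L^5}{\epsilon n}\Big)=\tilde O(\beta\epsilon).\qquad∎$$

*Proof of Theorem 1.1(1).* If $I=\operatorname{sign}p$, then $\ell(p,I)\le\mathbb 1\{|p|\le\epsilon\}$. So Theorem 5.1 applies with $\beta=O(1)$. ∎

*Remark 5.2.* Lemma 3.2 is needed only for the sample size $K\gamma/\epsilon^2$. The textbook stability bound [14, Chapter 13] says that the expected test hinge loss is at most the right side of (3) plus $2/(\epsilon^2\lambda n)$. Together with Lemma 3.1 alone, it gives error $O(\epsilon)$ from $K\gamma^2/\epsilon^4$ pixels.

## 6 Unions and Intersections of PTFs

Theorem 5.1 does not require $p$ to be a polynomial, so it also covers composite shapes.

**Corollary 6.1.** *Let $I$ be any Boolean function of $\operatorname{sign}p_1,\dots,\operatorname{sign}p_k$. Suppose each $p_j$ is $\Lambda$-Lipschitz, where $\Lambda\ge1$, and $\{|p_j|\le t\}$ has area $O(t)$ for all $t>0$. Then an LSH sketch of size $\mathrm{poly}(k\Lambda/\epsilon)$, trained on $\mathrm{poly}(k\Lambda/\epsilon)$ pixels, has expected error $\tilde O(\epsilon)$.*

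*Proof.* The function $P=I\cdot\min(1,|p_1|,\dots,|p_k|)$ is $\Lambda$-Lipschitz, because the minimum vanishes somewhere on any segment along which $I$ changes. Extend $P$ to the plane by projecting onto $\Omega$, and convolve it with a smooth bump of radius $\epsilon/\Lambda$. The result $p$ satisfies $|p-P|\le\epsilon$ and $\|p\|_{\rm mix}=O(\Lambda^2/\epsilon)$.

The loss $\ell(p,I)$ is at most $2$, and it vanishes wherever all $|p_j|\ge2\epsilon$. Apply Theorem 5.1 with $K=25$ and $\beta=O(k)$, and then replace $\epsilon$ by $\epsilon/k$. ∎

If the $p_j$ have degree $s$ and are bounded by $1$ on $\Omega$, then $\Lambda=O(s^2)$ by the Markov brothers' inequality. At fixed accuracy the size is then $\mathrm{poly}(ks)$.

## 7 Classifying Shapes from Sketches

A *shape* is a region of coefficient vectors $\theta$ of polynomials $p_\theta$ of degree at most $s$. We assume the hypotheses of Theorem 1.1(1) uniformly: $\|p_\theta\|_{\rm mix}\le\gamma$, and $\{|p_\theta|\le t\}$ has area at most $\beta t$ for all $t>0$.

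Put $d(f,g)=\frac12\int_\Omega|f-g|$. For binary images this is the area on which they disagree, so
$$d(\operatorname{sign}p_\theta,\operatorname{sign}p_{\theta'})\le\beta\|p_\theta-p_{\theta'}\|_\infty.\tag{5}$$
Call the shapes *$\Delta$-separated* if images of different shapes are at distance at least $\Delta$. We first check that the assumptions of [7] imply this.

**Lemma 7.1** (Similar images have similar sketches). *For a binary image $I$, let $z(I)$ minimize $\Phi_I(z)=\int_\Omega\ell(u_z,I)+\lambda\|z\|^2$. Then $\|z(I)-z(J)\|\le d(I,J)/(\lambda\epsilon)$.*

*Proof.* Write $z=z(I)$ and $z'=z(J)$. The function $\Phi_I-\Phi_J$ is $(2d(I,J)/\epsilon)$-Lipschitz. By strong convexity,
$$2\lambda\|z-z'\|^2\le\Phi_I(z')-\Phi_I(z)+\Phi_J(z)-\Phi_J(z')\le\frac{2d(I,J)}\epsilon\|z-z'\|.\qquad∎$$

Assumption 7.1 of [7] requires the map from this sketch to $\theta$ to have bounded derivatives of all orders. We use only its Lipschitz bound. Their Assumption 7.2 places different shapes a constant distance apart in coefficient space. By Lemma 7.1, the shapes are then $\Delta$-separated for a constant $\Delta>0$. Their Assumption 7.1 can also be avoided: by (5), finitely many compact shapes that share no image are always $\Delta$-separated for some $\Delta>0$.

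**Theorem 7.2.** *Let the shapes be $\Delta$-separated, and let $\delta>0$ and $K=25$. There is an $\epsilon>0$ such that, with the parameters (1), each shape $a$ has a polynomial $P_a$ on sketch space with the following property. For every image of shape $a$, with probability at least $1-\delta$, all $z$ with $\|z-\hat z\|\le\epsilon/8$ satisfy*
$$P_a(z)\ge3/4,\qquad P_b(z)\le1/4\quad(b\ne a).$$
*The degrees of these polynomials, their norms for the polynomial kernel, and $1/\epsilon$ are bounded in terms of $s,\gamma,\beta,\Delta,\delta$ alone.*

*Proof.* Call a sketch $\hat z$ of $I$ *good* if $\|\hat z\|\le R-1$ and $Iu_{\hat z}\ge\epsilon/4$ outside a set of area $\Delta/20$. By Theorem 5.1 and Markov's inequality, we can choose $\epsilon$ and $R$ so that $\hat z$ is good with probability at least $1-\delta$.

By Weierstrass's theorem, there is a polynomial $q:[-R,R]\to[-1,1]$ with $|q(v)-\operatorname{sign}v|\le\Delta/10$ for $|v|\ge\epsilon/8$. If $z$ is within $\epsilon/8$ of a good sketch of $I$, then $d(q\circ u_z,I)\le\Delta/10$. So for any binary image $J$,
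$$d_J(z):=\frac12\int_\Omega\big(1-J\,q(u_z)\big)=d(q\circ u_z,J)$$
lies in $[0,1]$ and is within $\Delta/10$ of $d(I,J)$. The integral is a polynomial in $z$.

Among the images of all the shapes, choose a maximal family of *prototypes* at mutual distances above $\Delta/10$. The vectors $\theta$ lie in a bounded finite-dimensional set, so (5) bounds the number $N$ of prototypes in terms of $s,\gamma,\beta,\Delta$. Every image is within $\Delta/10$ of a prototype, which must have the same shape.

Choose a polynomial $\psi:[0,1]\to[0,1]$ that is at least $3/4$ on $[0,\Delta/5]$ and at most $1/(4N)$ on $[9\Delta/10,1]$. The required inequalities then hold for
$$P_a(z)=\sum_{\text{prototypes }J\text{ of shape }a}\psi(d_J(z)).$$
Expanding $q$ and $\psi$ writes $P_a$ as a mixture, of bounded total weight, of products of boundedly many linear forms $z\mapsto u_z(x)$. These forms have norm $1$. A product of at most $j$ of them has norm at most $1$ for the kernel $(1+\langle z,z'\rangle)^j$, which bounds the norm of $P_a$. ∎

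*Remark 7.3* (Unlabelled images). Given good sketches of unlabelled images, join $z$ to $z'$ when $d_J(z')<\Delta/2$ for $J=\operatorname{sign}u_z$. This quantity is within $3\Delta/20$ of the distance between the two images. So different shapes are never joined, and images closer than $\Delta/4$ always are. Suppose a shape is connected and is covered by the open $\Delta/8$-balls around its sampled images. Then its sketches form one component. The union of that component's PTFs $\{d_J<\Delta/2\}$ accepts exactly those good sketches that come from this shape.

## A Grayscale Reconstruction without Clipping

We prove the last sentence of Theorem 1.1(2). Lemma 3.1 is used as before, and a standard sampling argument takes the place of Lemma 3.2. It relies on the following inequality.

**Theorem A.1** ([11, Theorem 1.1], with $t=1/2$). *Let $Y_1,\dots,Y_n$, $n\ge3$, be i.i.d. in $\ell_2$, with $\|Y_i\|\le M$ and $\|\mathbb E\,Y_1\otimes Y_1\|\le1$. Then*
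$$\Pr\Big[\Big\|\frac1n\sum_iY_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1\Big\|\ge\frac12\Big]\le2^{3/4}n\,e^{-n/(84M^2)}.$$

Let $m=\infty$, with widths in $[1/4,1/2]$. Since $u_{z^*}=p$, comparing objectives gives $\mathcal L_n(\hat z)\le144\epsilon$ and $\|\hat z\|\le\|z^*\|=O(\gamma)$. The error is $f=u_\zeta$, where $\zeta=\hat z-z^*$.

Let $\zeta_w(a)$ be the entry of $\zeta$ in the bucket with widths $w$ and lower left corner $a$, taken to be zero if that cell misses $\Omega$. By (2),
$$\|\zeta\|^2=\mathbb E_w\frac{\|\zeta_w\|_{L^2}^2}{w_1w_2},\qquad f=\mathbb E_w\frac{\zeta_w*\mathbb 1_{[0,w_1)\times[0,w_2)}}{w_1w_2}.$$
In particular $f$ is continuous. The box indicator and its weak derivatives $\partial_1$, $\partial_2$, $\partial_1\partial_2$ are measures of total variation at most $4$. Young's inequality therefore gives $\|f\|_{\rm mix}=O(\|\zeta\|)=O(\gamma)$.

Expand $f=\sum_{k,l\ge0}c_{kl}\phi_{kl}$ in the orthonormal cosine basis of $\Omega$, for which $|\phi_{kl}|\le2$. Put $\omega_{kl}=(1+k)^2(1+l)^2$. Integration by parts and Bessel's inequality give $\sum\omega_{kl}c_{kl}^2\le\|f\|_{\rm mix}^2$, so the series converges uniformly.

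Let $\rho=C\log^4n/n^2$ for a large constant $C$. We claim that with probability at least $0.9$,
$$\int_\Omega f^2\le\frac2n\sum_if(x^i)^2+\rho\|f\|_{\rm mix}^2.\tag{6}$$
This is trivial if $\rho>1$. Otherwise set $Y(x)=\big(\phi_{kl}(x)/\sqrt{1+\rho\omega_{kl}}\big)_{k,l}$. The operator $\mathbb E\,Y\otimes Y$ is diagonal with entries at most $1$. For $t\ge1$, at most $t(1+\ln t)$ pairs have $\omega_{kl}\le t^2$. Summing over the scales $t=2^j/\sqrt\rho$ gives
$$\|Y(x)\|^2=O\big(\rho^{-1/2}\log(2/\rho)\big)=O\Big(\frac n{\sqrt C\log n}\Big).$$
For large $C$, the failure probability in Theorem A.1 is thus at most $0.1$. Outside that event, evaluate the quadratic form at the vector $(c_{kl}\sqrt{1+\rho\omega_{kl}})_{k,l}$ to get
$$\int_\Omega f^2-\frac1n\sum_if(x^i)^2\le\frac12\Big(\int_\Omega f^2+\rho\|f\|_{\rm mix}^2\Big).$$
This is (6). Its right side is at most $288\epsilon+O(\gamma^2\log^4n/n^2)=\tilde O(\epsilon)$. ∎
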